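# Multiplier Bootstrap for Projected Stochastic Gradient Descent without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplier bootstrap for Polyak–Ruppert averaged SGD projected onto a polyhedron, with step sizes of order $k^{-\gamma}$. When strict complementarity fails, the average is asymptotically normal around a shifted point. The shift exceeds the standard error by a power of $n$, and the coverage of the usual bootstrap intervals tends to zero. We repair the procedure by multiplying the weights of all replicates by one shared sequence of weights. The minimizer then becomes asymptotically exchangeable with the corrected replicates, up to a common translation. The resulting intervals have length $O(n^{-1/2})$ and coverage error $O(n^{1/2-\gamma+\epsilon})$ whichever constraints are active. The proof of validity uses no central limit theorem for the estimator.

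## 1 INTRODUCTION

Parameters are often required to be nonnegative, to be ordered, or to form a probability vector. Estimation then takes the form
$$f(\theta)\to\min_{\theta\in\mathsf K},\qquad \nabla f(\theta)=\mathbb E F(\theta,\xi),$$
with a polyhedron $\mathsf K\subset\mathbb R^d$. Let $f$ be strongly convex, and let $\theta^\star$ be its minimizer over $\mathsf K$. Given i.i.d. observations $\xi_k$, projected Stochastic Gradient Descent (SGD) and its Polyak–Ruppert average are
$$\theta_k=\Pi_{\mathsf K}\big(\theta_{k-1}-\alpha_kF(\theta_{k-1},\xi_k)\big),\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k. \tag{1}$$

The multiplier bootstrap of Fang, Xu and Yang (2018) reruns the recursion with randomly weighted gradients. For $\mathsf K=\mathbb R^d$ and $\alpha_k\asymp k^{-\gamma}$, Sheshukova et al. (2026) bound its error by $n^{1/2-\gamma}$ up to logarithms. They mention projections as a variant that their analysis does not cover.

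With constraints, the local behaviour of (1) is governed by the critical cone
$$\mathsf C=\{x\in \mathcal T_{\mathsf K}(\theta^\star):\langle\nabla f(\theta^\star),x\rangle=0\},$$
where $\mathcal T_{\mathsf K}$ is the tangent cone. *Strict complementarity* means that $\mathsf C$ is a linear subspace. The central limit theorems for $\bar\theta_n$ that we know of all assume it. However, a correctly specified model has $\nabla f(\theta^\star)=0$, so the assumption fails whenever the true parameter lies on the relative boundary of $\mathsf K$. Nonnegative least squares with one zero coefficient is an example. We therefore ask:

(i) What does the bootstrap estimate when strict complementarity fails?

(ii) Can the weights be chosen to give exact intervals on every face of $\mathsf K$, without knowing which constraints are active?

Our contributions are the following.

- We answer (ii) affirmatively. In the simplest version, the weights of every replicate are multiplied by one shared sequence with the same law, and nothing else changes. The coverage error is $O(n^{1/2-\gamma+\epsilon})$, matching the exponent of Sheshukova et al. (2026) in the unconstrained case. To our knowledge, this is the first valid bootstrap for (1) without strict complementarity.
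- We prove a Gaussian approximation for $\bar\theta_n$ without strict complementarity. The fluctuations have order $n^{-1/2}$, while the bias has exact order $n^{-\gamma/2}$.
- We answer (i): the usual bootstrap reproduces only the fraction $\sqrt2-1$ of this bias. For smooth $f$, it is valid if and only if strict complementarity holds. No rescaling of independent replicates is exact both in the interior and on the boundary.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_p=\mathbb E^{1/p}\|X\|^p$, and $N_{\mathsf K}$ for the normal cone. We set $\mathsf S=\operatorname{span}\mathsf C$ and let $P$ be the orthogonal projector onto $\mathsf S$. The convex distance is $\mathsf d(X,Y)=\sup_B|\mathbb P(X\in B)-\mathbb P(Y\in B)|$, with $B$ ranging over convex Borel sets. Constants $c,C>0$ do not depend on $n$. They may depend on the problem, the weights, the number of replicates, and the exponents $p,\epsilon$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$.

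**Literature review.** For unconstrained problems, Belomestny et al. (2026) show that the term $n^{1/2-\gamma}$ in the Gaussian approximation cannot be removed. Butyrin et al. (2026) obtain bootstrap error $n^{-1/2}$ for linear recursions, and Paul and Kuchibhotla (2026) treat a fixed number of replicates. For constrained problems, Duchi and Ruan (2021) and Davis et al. (2024) prove asymptotic normality under strict complementarity. Jiang et al. (2025) estimate the limiting covariance in that setting.

Buche and Kushner (2001) obtain reflected diffusion limits for constrained iterates. The closest work on the bias is Zhang et al. (2024). They show that nonsmooth contractive recursions with constant step $\alpha$ can have bias of order $\sqrt\alpha$, and they reduce it by Richardson–Romberg extrapolation. Our correction extrapolates in the same spirit. For inference, the remaining bias must be $o(n^{-1/2})$, and the fluctuations of the corrected estimator must also be reproduced.

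The failure of the bootstrap at a boundary is classical for empirical minimizers (Andrews, 2000). The rescaled bootstrap of Dümbgen (1993) uses positive homogeneity to restore consistency, with a tuning parameter that diverges. Our tuning parameter is fixed. Products of weights are familiar from the iterated bootstrap, and obtaining exchangeable copies from a common hub is an idea of Besag and Clifford (1989). We have not seen these ingredients combined.

## 2 MAIN RESULTS

Fix $M\ge2$. For weights $w_k^m$, $1\le m\le M$, define
$$\theta_k^m=\Pi_{\mathsf K}\big(\theta_{k-1}^m-\alpha_kw_k^mF(\theta_{k-1}^m,\xi_k)\big),\qquad \theta_0^m=\theta_0,$$
and let $\bar\theta_n^m$ be the average as in (1). Index $m=0$ denotes the original run, with $w_k^0=1$.

Fix $v\in\mathbb R^d$ and an integer $1\le j\le M/2$. For points $y^1,\dots,y^M$, let $I(y)$ be the closed interval between the $j$-th smallest and the $j$-th largest of the numbers $v^\top y^m$. Its nominal level is
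$$p_0=1-\frac{2j}{M+1}.$$
The *standard bootstrap* uses independent weights with mean and variance one, and $y^m=2\bar\theta_n-\bar\theta_n^m$.

For the *bootstrap with shared weights*, take i.i.d. variables $u_k^m$, $0\le m\le M$, with $\mathbb Eu_k^m=1$ and $\mathbb E(u_k^m)^2=\kappa>1$. Set
$$w_k^m=u_k^0u_k^m,\qquad \tilde\theta_n^m=\bar\theta_n-\frac{\bar\theta_n^m-\bar\theta_n}{\kappa-1},\qquad 1\le m\le M. \tag{2}$$
If the $u_k^m$ have variance one, then $\kappa=2$ and $\tilde\theta_n^m=2\bar\theta_n-\bar\theta_n^m$.

**Assumptions.**

**A1.** $\mathsf K$ is a polyhedron containing $\theta_0$. The function $f$ is $\mu$-strongly convex and $L_1$-smooth on $\mathbb R^d$.

**A2.** For every $p\ge2$, we have $\|F(\theta^\star,\xi)\|_p<\infty$ and $\|F(\theta,\xi)-F(\theta',\xi)\|_p\le L_{2,p}\|\theta-\theta'\|$ on $\mathsf K$. The matrix $\Sigma=P\operatorname{Cov}(F(\theta^\star,\xi))P$ is positive definite on $\mathsf S$.

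**A3.** There is a map $G$ with $G(tx)=tG(x)$ for $t\ge0$ such that, for all sufficiently small $x$,
$$\|\nabla f(\theta^\star+x)-\nabla f(\theta^\star)-G(x)\|\le L_3\|x\|^2.$$

**A4.** The vectors $(w_k^1,\dots,w_k^M)$ are i.i.d. in $k$, bounded, and independent of the data. Each coordinate has mean one.

**A5.** $\alpha_k=c_0(k+k_0)^{-\gamma}$ with $\gamma\in(1/2,1)$, $c_0>0$ and $k_0\ge0$.

**Discussion.** A locally Lipschitz Hessian gives A3 with the linear map $G=\nabla^2f(\theta^\star)$. Nonlinear $G$ covers piecewise quadratic objectives, which are not twice differentiable. In either case $G$ is a limit of difference quotients of $\nabla f$, so it is $L_1$-Lipschitz and $\mu$-strongly monotone.

### 2.1 Non-asymptotic validity of the bootstrap with shared weights

**Theorem 1.** *Assume A1–A5 and use the scheme (2). Let $\epsilon>0$ and $p\ge2$.*

*(a) If $Pv\ne0$, then*
$$\big|\mathbb P\big(v^\top\theta^\star\in I(\tilde\theta_n)\big)-p_0\big|\le Cn^{1/2-\gamma+\epsilon}.$$

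*(b) For every $m$, $\|\tilde\theta_n^m-\theta^\star\|_p\le Cn^{-1/2}$.*

*(c) Let $1\le\ell\le M'<M$, and let $\hat\theta_n$ be the mean of $\tilde\theta_n^{M'+1},\dots,\tilde\theta_n^M$. For a seminorm $|\cdot|$, let $R$ be the $\ell$-th smallest of $|\tilde\theta_n^m-\hat\theta_n|$, $1\le m\le M'$. Then, up to a negligible term,*
$$\mathbb P\big(|\theta^\star-\hat\theta_n|\le R+n^{-\gamma+\epsilon}\big)\ge\frac{\ell}{M'+1}.$$

**Remark 1.** The procedure needs neither $\mathsf C$ nor any Hessian or covariance estimate. Functionals with $Pv=0$ are fixed by the strictly active constraints, and they are covered by (c).

**Remark 2.** If $\mathsf C$ is a subspace and $G$ is linear, the interval is asymptotically longer than the standard one by the factor $\sqrt{\kappa/(\kappa-1)}$; see (15). This factor is $\sqrt2$ for $\kappa=2$ and tends to one as $\kappa$ grows.

**Remark 3.** The theorem concerns a fixed problem. Its constants depend on $d$, on $\kappa$, on the slack of the inactive constraints, and on the nonzero Lagrange multipliers. We do not claim, and do not expect, uniform coverage when the distance from $\theta^\star$ to a face lies between $n^{-1/2}$ and $n^{-\gamma/2}$.

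*Proof sketch.* Theorem 2 below replaces each run by a positively homogeneous function $T_n$ of Gaussian noise. For $m\ne m'$ in $\{1,\dots,M\}$, the weights (2) satisfy
$$\mathbb E[w^0w^m]=1,\qquad \mathbb E[w^mw^{m'}]=\kappa,\qquad \mathbb E[(w^m)^2]=\kappa^2. \tag{3}$$
After the noise of each replicate is divided by $\kappa$, all $M+1$ noise sequences have the same law, and every pair has correlation $1/\kappa$. They are therefore exchangeable. By homogeneity, $\tilde\theta_n^m-\theta^\star$ is approximately a multiple of the difference between the values of $T_n$ at two of them. Coverage becomes a statement about a uniform rank. The full proof, including the bound on near-ties, is in Appendix A.

### 2.2 Conic approximation

Fix $i_0\ge1$ such that
$$\alpha_k\le\min\Big\{1,\frac{\mu}{2L_1^2}\Big\},\qquad \frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le\frac\mu4\qquad(k\ge i_0). \tag{4}$$
For an input sequence $z=(z_k)$, put $x_k(z)=0$ for $k\le i_0$ and
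$$x_k=\Pi_{\mathsf C}\big(x_{k-1}-\alpha_k(G(x_{k-1})+z_k)\big)\quad(k>i_0),\qquad T_n(z)=\frac1{\sqrt n}\sum_{k<n}x_k(z). \tag{5}$$
Since $\mathsf C$ is a cone, $T_n(tz)=tT_n(z)$ for $t\ge0$. Since $\Pi_{\mathsf C}=\Pi_{\mathsf C}P$, only the vectors $Pz_k$ matter.

**Theorem 2.** *Assume A1–A5. For all $n$, $p\ge2$ and $\epsilon>0$, the runs can be coupled with centred Gaussian vectors $(Z_k^0,\dots,Z_k^M)\in\mathsf S^{M+1}$, i.i.d. in $k$, such that $\operatorname{Cov}(Z_k^m,Z_k^{m'})=\mathbb E[w_1^mw_1^{m'}]\,\Sigma$ and*
$$\big\|\sqrt n(\bar\theta_n^m-\theta^\star)-T_n(Z^m)\big\|_p\le Cn^{1/2-\gamma+\epsilon},\qquad 0\le m\le M.$$

*Proof sketch.* Projected SGD keeps leaving the face on which $\mathsf C$ lies, so the two recursions cannot be identified directly. They do coincide, up to a quadratic remainder, once the noise is averaged over blocks of length $\log^2n$. On a polyhedron, a projected recursion is Lipschitz in the partial sums of its input. Hence this averaging costs little, and so does replacing the noise by Gaussian noise. Details are in Appendix B.

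### 2.3 Gaussian approximation in the real world

Let $Z_k$ be i.i.d. $\mathcal N(0,\Sigma)$, and put $b_n=\mathbb ET_n(Z)$ and $\Sigma_n=\operatorname{Cov}T_n(Z)$.

**Theorem 3.** *Assume A1–A3, A5 and $\mathsf C\ne\{0\}$. For large $n$, the eigenvalues of $\Sigma_n$ on $\mathsf S$ lie in $[c,C]$, and*
$$\mathsf d\big(\sqrt nP(\bar\theta_n-\theta^\star),\,\mathcal N(b_n,\Sigma_n)\big)\le Cn^\epsilon\big(n^{1/2-\gamma}+n^{(\gamma-1)/2}\big).$$
*If $\mathsf C$ is not a subspace, there are vectors $v$ with $Pv\ne0$ and $v^\top x\ge0$ on $\mathsf C$. Every such vector satisfies*
$$v^\top b_n\asymp n^{(1-\gamma)/2}. \tag{6}$$

**Discussion.** Without strict complementarity, averaging no longer gives the rate $n^{-1/2}$. Theorem 1(b) shows that a single corrected replicate restores it. For $\gamma>2/3$, the bound of Theorem 1(a) is smaller than that of Theorem 3, because exchangeability does not require $T_n$ to be close to normal. Theorem 3 is proved in Appendix C.

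### 2.4 Lower bounds

**Theorem 4.** *Assume A1–A5 and use the standard bootstrap.*

*(a) If $\mathsf C$ is a subspace, $G$ is linear and $Pv\ne0$, the coverage error is at most $Cn^{1/2-\gamma+\epsilon}$.*

*(b) If $\mathsf C$ is not a subspace and $|v^\top b_n|\asymp n^{(1-\gamma)/2}$, the coverage probability is negligible. The same holds for the percentile interval, which uses $y^m=\bar\theta_n^m$.*

**Remark 4.** The failure also affects unconstrained coordinates. Let $\mathsf K=\{\theta:\theta_d\ge0\}$, $\theta_d^\star=0$ and $\nabla f(\theta^\star)=0$, with $G$ linear. Then (b) applies to every $v$ with $v^\top G^{-1}e_d\ne0$; see Appendix D.

The next result shows that the moments (3) are forced.

**Theorem 5.** *Assume A4 and A5. Suppose that the replicate weights are exchangeable, with $\mathbb E(w^m)^2=\kappa^2$ and $\mathbb E[w^mw^{m'}]=r$, where $\kappa>1$ and $1\le r<\kappa^2$. Put $y^m=\bar\theta_n-\lambda(\bar\theta_n^m-\bar\theta_n)$ for a fixed $\lambda\in\mathbb R$. Consider $F(\theta,\xi)=\theta+\xi$ with $\xi\sim\mathcal N(0,1)$ and $v=1$. The coverage of $I(y)$ tends to $p_0$ for both $\mathsf K=\mathbb R$ and $\mathsf K=[0,\infty)$ only if*
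$$\lambda=\frac1{\kappa-1}\qquad\text{and}\qquad r=\kappa.$$

Independent replicates have $r=1$, so they are excluded. Both theorems are proved in Appendix D.

## 3 CONCLUSION

For smooth objectives on a polyhedron, strict complementarity is exactly the condition under which the standard multiplier bootstrap works for projected SGD. One shared sequence of weights removes this condition and keeps intervals of length $n^{-1/2}$. Curved constraint sets and coverage that is uniform near the boundary remain open.

## A Proof of Theorem 1

Throughout the appendices, $\theta^\star=0$, $g=\nabla f(0)$, and $n$ is large. Smaller $n$ are absorbed into the constants. Lemmas 4 and 5 in Appendix E depend on no other result of the paper.

### A.1 The rank argument

Apply Theorem 2 and put $Y^0=Z^0$ and $Y^m=Z^m/\kappa$. By (3), each $Y_k^m$ has covariance $\Sigma$, and any two have cross-covariance $\Sigma/\kappa$. Hence the vectors $T^m=T_n(Y^m)$, $0\le m\le M$, are exchangeable. By homogeneity,
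$$\sqrt n\,\tilde\theta_n^m=\frac{\kappa}{\kappa-1}(T^0-T^m)+R^m,\qquad \|R^m\|_p\le Cn^{1/2-\gamma+\epsilon/2}. \tag{7}$$
We may assume $\epsilon<\gamma-1/2$. Part (b) follows from Lemma 5, since $T^0$ and $T^m$ have the same mean.

Put $t=n^{1/2-\gamma+\epsilon}$. For any given $q$, choosing $p$ large gives $\max_m\|R^m\|\le t$ with probability $1-O(n^{-q})$.

For (a), normalize $\|v\|=1$. By Lemma 1 below, the numbers $v^\top T^m$ are pairwise more than $t$ apart, except on an event of probability at most $Ct$. Outside the exceptional events, $v^\top\tilde\theta_n^m$ has the strict sign of $v^\top(T^0-T^m)$. The interval then contains $0$ exactly when
$$j\le\#\{m\ge1:v^\top T^m>v^\top T^0\}\le M-j.$$
With ties broken at random, this count is uniform on $\{0,\dots,M\}$. This proves (a).

For (c), let $\bar T$ be the mean of $T^{M'+1},\dots,T^M$. By (7), the vectors $-\hat\theta_n$ and $\tilde\theta_n^m-\hat\theta_n$ are approximated by the same multiple of $\bar T-T^0$ and $\bar T-T^m$, respectively. The numbers $|\bar T-T^m|$, $0\le m\le M'$, are exchangeable. So the first is at most the $\ell$-th smallest of the others with probability at least $\ell/(M'+1)$. By Markov's inequality, the margin $n^{-\gamma+\epsilon}$ absorbs the remainders with probability $1-O(n^{-q})$. ∎

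### A.2 Anti-concentration

**Lemma 1.** *Let $(Z_k,Z_k')$ be i.i.d. centred Gaussian pairs with marginal covariances $\Sigma$ and cross-covariance $\rho\Sigma$, where $0\le\rho<1$. For every unit $v\in\mathsf S$, every $Z'$-measurable variable $Y$, and every $t>0$,*
$$\mathbb P\big(|v^\top T_n(Z)-Y|\le t\big)\le Ct+\eta_n.$$
*Here $\eta_n$ is negligible, and neither $C$ nor $\eta_n$ depends on $v$, $Y$ or $t$.*

We first show that the recursion (5) spends a positive fraction of its time well inside $\mathsf C$. Put $\alpha=\alpha_n$ and $N=\lceil1/\alpha\rceil$. Then $\alpha\le\alpha_k\le4\alpha$ for $n/4\le k\le n$. Cut $(n/2,n)$ into consecutive blocks $J=(i,i+N]$, discarding the remainder. There are of order $n\alpha$ blocks.

Let $D(x)=\operatorname{dist}(x,\mathsf S\setminus\mathsf C)$. Call $J$ *deep* if $D(x_k(Z))>\sqrt\alpha$ for all $k\in J$.

**Lemma 2.** *With probability at least $1-e^{-cn\alpha}$, at least $cn\alpha$ blocks are deep.*

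*Proof.* If $\mathsf C=\mathsf S$, every block is deep. Otherwise, choose $z_0\in\mathsf C$ with $D(z_0)=1$ and put $z=A\sqrt\alpha z_0$. The constant $A$ and an integer $\tau$ are chosen below.

Fix a block $J$. Subtract $PG(z)$ from $Z_k$ for $k\in(i-\tau N,i+N]$, and let $x'$ be the resulting trajectory. Since $z=\Pi_{\mathsf C}z$, the contraction (16) gives, for these $k$,
$$\mathbb E\big[\|x_k'-z\|^2\mid Z_1,\dots,Z_{k-1}\big]\le(1-\alpha\mu)\|x_{k-1}'-z\|^2+C_0\alpha^2,$$
with $C_0=16\operatorname{tr}\Sigma$. By Lemma 4,
$$\mathbb E\|x_i'-z\|^2\le C(1+A^2)e^{-\mu\tau}\alpha+C_0\alpha/\mu.$$
For $\tau\ge\tau(A)$, this is at most $C_1\alpha$, with $C_1$ independent of $A$.

The sequence $\|x_k'-z\|^2+C_0\alpha^2(i+N-k)$ is a nonnegative supermartingale on $[i,i+N]$. By the maximal inequality, with probability at least $1/2$,
$$\max_{k\in J}\|x_k'-z\|^2\le C_2\alpha,\qquad C_2=2(C_1+2C_0).$$
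Take $A=2+\sqrt{C_2}$ and $\tau=\tau(A)$. On this event, $\min_JD(x_k')\ge2\sqrt\alpha$.

The squared Euclidean norm of the shift is at most $C(\tau+1)NA^2\alpha=O(1)$. The Gaussian likelihood ratio therefore has a bounded second moment. By Cauchy–Schwarz,
$$\mathbb P\big(\min_JD(x_k(Z))\ge2\sqrt\alpha\big)\ge c.$$

Now let $\chi(s)=\min\{1,(s-1)_+\}$ and
$$\Psi(Z)=\sum_J\chi\big(\alpha^{-1/2}\min_JD(x_k(Z))\big).$$
Then $\mathbb E\Psi\ge cn\alpha$, and $\Psi$ is at most the number of deep blocks.

Let $\Delta$ denote differences between two inputs or their trajectories, and put $J^-=(i-N,i]$. For $l\in J^-$ and $k\in J$, (16) gives
$$\|\Delta x_k\|\le\|\Delta x_l\|+4\alpha\sum_{s\in J^-\cup J}\|\Delta Z_s\|.$$
Average over $l$, sum over the blocks, and apply Cauchy–Schwarz and Lemma 5. This shows that $\Psi$ is $C\sqrt{n\alpha}$-Lipschitz in $Z$. Gaussian concentration completes the proof. ∎

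*Proof of Lemma 1.* Let $h=(v,\dots,v)/\sqrt n$. Write $Z=\rho Z'+\sqrt{1-\rho^2}\,U$ with $U$ independent of $Z'$, and put
$$X=-\frac{\sqrt{1-\rho^2}}{\sqrt n\;v^\top\Sigma^{-1}v}\sum_{k\le n}v^\top\Sigma^{-1}U_k,\qquad Z^\circ=Z+Xh,$$
where the inverse is taken on $\mathsf S$. A covariance computation shows that $X$ is independent of $(Z^\circ,Z')$. It is centred normal with variance in $[c,C]$.

Define $\varphi(s)=v^\top T_n(Z^\circ-sh)$, so that $v^\top T_n(Z)=\varphi(X)$. Let $\mathcal E$ be the intersection of $\{|X|\le\log n\}$ with the event of Lemma 2. Its complement has negligible probability. We claim that on $\mathcal E$,
$$\varphi(s')-\varphi(s)\ge c(s'-s)\qquad\text{for }-\log n\le s<s'\le\log n. \tag{8}$$
Property (8) depends only on $Z^\circ$. When it holds, the set of $s\in[-\log n,\log n]$ with $|\varphi(s)-Y|\le t$ has length at most $2t/c$. The lemma then follows by conditioning on $(Z^\circ,Z')$.

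To prove (8), put $a=(s'-s)/\sqrt n$ and $\delta_k=x_k(Z^\circ-s'h)-x_k(Z^\circ-sh)$. Nonexpansiveness of $\Pi_{\mathsf C}$, strong monotonicity of $G$ and (4) give
$$\|\delta_k\|^2\le(1-\alpha_k\mu)\|\delta_{k-1}\|^2+2\alpha_ka\,v^\top\delta_{k-1}+2\alpha_k^2a^2.$$
Divide by $\alpha_k$, sum by parts over $i_0<k\le n$, and use (4) again:
$$2a\sum_{k<n}v^\top\delta_k\ge\frac{3\mu}4\sum_{k<n}\|\delta_k\|^2-2a^2\sum_{k\le n}\alpha_k. \tag{9}$$

By Lemma 5, both trajectories stay within $4\log n/(\mu\sqrt n)<\sqrt\alpha$ of $x_k(Z)$. On a deep block they therefore lie in the relative interior of $\mathsf C$, where $\Pi_{\mathsf C}$ acts as $P$. For $k$ in such a block,
$$\alpha_ka\le v^\top(\delta_k-\delta_{k-1})+L_1\alpha_k\|\delta_{k-1}\|.$$
Multiply by $\min\{k-i,\,i+N+1-k\}/N$ and sum by parts over the block:
$$\frac a4\le(1+4L_1)\,\alpha\sum_{k=i}^{i+N}\|\delta_k\|.$$
By Cauchy–Schwarz, $\sum_{k=i}^{i+N}\|\delta_k\|^2\ge ca^2/\alpha$. Summing over the deep blocks gives $\sum_{k<n}\|\delta_k\|^2\ge cna^2$. Since $\sum_{k\le n}\alpha_k=o(n)$, inequality (9) yields $\sum_{k<n}v^\top\delta_k\ge cna$. This is (8). ∎

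## B Proof of Theorem 2

We use three published results. Combining the first two is a standard method of strong approximation in queueing theory.

**(R1)** (Dupuis and Ishii, 1991, for normal reflection and piecewise constant inputs.) For every polyhedron $\mathsf Q$ there is a constant $\Gamma$ with the following property. If $y_k=\Pi_{\mathsf Q}(y_{k-1}+e_k)$ and $y_k'=\Pi_{\mathsf Q}(y_{k-1}'+e_k')$ start at the same point of $\mathsf Q$, then for every $l$,
$$\max_{k\le l}\|y_k-y_k'\|\le\Gamma\max_{k\le l}\Big\|\sum_{s\le k}(e_s-e_s')\Big\|.$$

**(R2)** (Götze and Zaitsev, 2008.) Let $X_k$ be i.i.d. centred random vectors with a finite moment of order $q\ge2$. For each $n$, they can be coupled with i.i.d. centred Gaussian vectors $V_k$ of the same covariance so that
$$\mathbb E\max_{k\le n}\Big\|\sum_{l\le k}(X_l-V_l)\Big\|^q\le Cn.$$
The constant depends only on $q$ and the law of $X_1$.

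**(R3)** (Dontchev and Rockafellar, 2009, Lemma 2E.4.) Since $\mathsf K$ is a polyhedron and $-g\in N_{\mathsf K}(0)$, there is $\delta_0>0$ such that, whenever $\|x\|,\|\nu\|\le\delta_0$,
$$\nu-g\in N_{\mathsf K}(x)\iff\nu\in N_{\mathsf C}(x).$$
Normal cones are empty at points outside the set.

### B.1 Stability under perturbations of the input

Choose $i_0<i_1<\cdots$ so that the steps in each *window* $W_l=(i_l,i_{l+1}]$ sum to a number in $[1,2]$. By A5, $\alpha_{i_l}/\alpha_{i_{l+1}}\to1$. For a random sequence $e$, define
$$[e]_p=\max_{l:\,i_l<n}\frac1{\alpha_{i_l}}\bigg\|\max_{k\in W_l,\,k\le n}\Big\|\sum_{s=i_l+1}^k\alpha_se_s\Big\|\bigg\|_p.$$
This is a seminorm. Since the steps decrease, Abel summation gives
$$[e]_p\le2\Big\|\max_{k\le n}\Big\|\sum_{s\le k}e_s\Big\|\Big\|_p. \tag{10}$$

**Lemma 3.** *Let $(\mathsf Q,b)$ be $(\mathsf K,\nabla f)$ or $(\mathsf C,G)$. Suppose that $y_{i_0}\in\mathsf Q$ and*
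$$y_k=\Pi_{\mathsf Q}\big(y_{k-1}-\alpha_k(b(y_{k-1})+e_k)\big),\qquad k>i_0.$$
*Let $y'$ satisfy the same conditions with input $e'$. Then, for $i_0\le k\le n$,*
$$\|y_k-y_k'\|_p\le C\alpha_k\big(\|y_{i_0}-y_{i_0}'\|_p+[e-e']_p\big).$$

*Proof.* On $W_l$, let $y''$ start from $y_{i_l}$ and use the input $e'$. Put
$$d_k=\max_{i_l\le s\le k}\|y_s-y_s''\|,\qquad E_l=\max_{k\in W_l,\,k\le n}\Big\|\sum_{s=i_l+1}^k\alpha_s(e_s-e_s')\Big\|.$$
By (R1),
$$d_k\le\Gamma E_l+\Gamma L_1\sum_{s=i_l+1}^k\alpha_sd_{s-1},$$
so Gronwall's lemma gives $d_k\le\Gamma e^{2\Gamma L_1}E_l$. By (16), $\|y_k''-y_k'\|$ is nonincreasing and contracts by the factor $e^{-\mu/2}$ over a full window. Hence
$$\|y_{i_{l+1}}-y_{i_{l+1}}'\|_p\le e^{-\mu/2}\|y_{i_l}-y_{i_l}'\|_p+C\alpha_{i_l}[e-e']_p.$$
Inside the window, the same bound holds with factor one. Iterating and using $\alpha_{i_l}/\alpha_{i_{l+1}}\to1$ proves the claim. ∎

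### B.2 Reduction to the critical cone

*Coupling.* Put $\zeta_k^m=w_k^mF(0,\xi_k)-g$. Apply (R2) to the vectors $(\zeta_k^0,\dots,\zeta_k^M)$, $k\le2n$, with $q\ge\max\{p,1/\epsilon\}$. Call the Gaussian vectors $V_k^m$, and set $Z_k^m=PV_k^m$. Since $Pg=0$, we have $P\zeta_k^m=w_k^mPF(0,\xi_k)$. This gives the stated covariances.

Fix $m$ and drop it from the notation. By (10), $[\zeta-V]_p\le Cn^\epsilon$. The run $\theta_k$ follows the $(\mathsf K,\nabla f)$ recursion with input $\zeta+r$, where
$$r_k=w_k\big(F(\theta_{k-1},\xi_k)-F(0,\xi_k)\big)-\big(\nabla f(\theta_{k-1})-g\big).$$
The $r_k$ are martingale differences for the filtration of the data and weights. By A2 and Lemma 4, $\|r_k\|_p\le C\sqrt{\alpha_k}$. Since $\sum_{k\in W_l}\alpha_k^3\le2\alpha_{i_l}^2$, Burkholder's inequality gives $[r]_p\le C$.

*Smoothing.* Cut the indices into blocks of length $\lceil\log^2n\rceil$. Let $\bar V_k$ be the average of $V$ over the block containing $k$, replaced by $0$ if its norm exceeds a small constant $\delta$. A replacement occurs with probability at most $Cne^{-c\log^2n}$. In the absence of replacements, the partial sums of $V-\bar V$ vanish at the end of each block. Thus (10) gives $[V-\bar V]_{2p}\le C\log^3n$.

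Put $x_k=x_k(V)=x_k(Z)$ and $\bar x_k=x_k(\bar V)$. Lemmas 3 and 4 give
$$\|x_k-\bar x_k\|_{2p}\le C\alpha_k\log^3n,\qquad \|\bar x_k\|_{2p}^2\le C\alpha_k\log^6n. \tag{11}$$

*Identification.* Since $\|\bar V_k\|\le\delta$, Lemma 5 gives $\|\bar x_k\|\le2\delta/\mu$ deterministically. Put $e_k=G(\bar x_{k-1})+\bar V_k$ and
$$\nu_k=\alpha_k^{-1}(\bar x_{k-1}-\alpha_ke_k-\bar x_k)\in N_{\mathsf C}(\bar x_k).$$
Because $\bar x_{k-1}\in\mathsf C$, we have $\|\nu_k\|\le\|e_k\|\le(1+2L_1/\mu)\delta$. For small $\delta$, (R3) gives $\nu_k-g\in N_{\mathsf K}(\bar x_k)$. Equivalently,
$$\bar x_k=\Pi_{\mathsf K}\big(\bar x_{k-1}-\alpha_k(g+e_k)\big).$$
So $\bar x$ also follows the $(\mathsf K,\nabla f)$ recursion, with input $\bar V+\bar r$, where
$$\bar r_k=g+G(\bar x_{k-1})-\nabla f(\bar x_{k-1}).$$
For small $\delta$, A3 and (11) give $[\bar r]_p\le C\log^6n$.

Altogether, $[\zeta+r-\bar V-\bar r]_p\le Cn^\epsilon$. By Lemma 3 and (11),
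$$\|\theta_k-x_k\|_p\le Cn^\epsilon\alpha_k,\qquad i_0\le k\le n.$$
Sum over $k$ and divide by $\sqrt n$. The terms $k<i_0$ contribute $O(n^{-1/2})$. ∎

## C Proof of Theorem 3

*Covariance.* The upper bound on $\Sigma_n$ follows from Lemma 5. For the lower bound, use Lemma 1 with $Y=v^\top b_n$ and a small constant $t$.

*Bias.* If $\mathsf C\ne\mathsf S$, the closed convex cone $\mathsf C$ lies in a half-space of $\mathsf S$, so a vector $v$ as in the statement exists. For any such $v$ and $x\in\mathsf C$, we have $v^\top x\ge\|Pv\|D(x)$. Thus $v^\top T_n(Z)$ is nonnegative, and by Lemma 2 it exceeds $c\sqrt{n\alpha_n}$ with probability at least $1/2$. Lemma 4 gives $\|b_n\|\le Cn^{(1-\gamma)/2}$. This proves (6).

*Normal approximation.* We use two known inequalities. If $X_1,\dots,X_B$ are centred and 1-dependent, satisfy $\|X_l\|\le\beta$, and have a sum with identity covariance, then (Fang, 2016)
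$$\mathsf d\Big(\sum_lX_l,\mathcal N(0,\mathrm I)\Big)\le C_dB\beta^3. \tag{12}$$
For any random vectors $X,Y$ (Sheshukova et al., 2026, Proposition 1),
$$\mathsf d(X+Y,\mathcal N(0,\mathrm I))\le\mathsf d(X,\mathcal N(0,\mathrm I))+C_d\|Y\|_p^{p/(p+1)}. \tag{13}$$

Cut $[0,n)$ into blocks of length $\Lambda=\lceil n^\gamma\log^2n\rceil$, the last one possibly shorter. Let $S_l$ be the sum of $x_k$ over block $l$, computed with all inputs before block $l-1$ set to zero. The $S_l$ are 1-dependent. By (16) and Lemma 4, this modification changes each $x_k$ by at most $Ce^{-\mu\alpha_n\Lambda/2}$ in $L^p$, which is negligible.

By Lemma 5, $S_l-\mathbb ES_l$ is sub-Gaussian with variance proxy $C\Lambda$. Truncating it at $\sqrt\Lambda\log n$ and recentring also has a negligible effect in $L^p$. The sum of the truncated variables, divided by $\sqrt n$, therefore differs negligibly from $T_n(Z)-b_n$, and its covariance differs negligibly from $\Sigma_n$.

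After normalization on $\mathsf S$, (12) bounds its distance from the Gaussian law by $C\sqrt{\Lambda/n}\,\log^3n$. Apply (13) with large $p$ to the negligible errors and to the error in Theorem 2. ∎

## D Lower bounds

Let $\kappa_m^2=\mathbb E(w_1^m)^2$. By homogeneity, $T_n(Z^m)$ has the law of $\kappa_mT_n(Z)$. Theorem 2 and Lemma 5 then give, for every $p$,
$$\big\|\sqrt n\,\bar\theta_n^m-\kappa_mb_n\big\|_p\le C. \tag{14}$$

**Proof of Theorem 4.** In (a), the map $T_n$ is linear. The sequences $Z^0,Z^1-Z^0,\dots,Z^M-Z^0$ are independent and identically distributed. Up to the error in Theorem 2,
$$\sqrt n\,y^m=T_n(Z^0)-T_n(Z^m-Z^0).$$
The rank argument of Appendix A.1 applies, using Lemma 1 with $\rho=0$.

In (b), $\kappa_m=\sqrt2$ for $m\ge1$. By (14), $\sqrt n\,y^m$ is within $O(1)$ of $(2-\sqrt2)b_n$ in every $L^p$. For the percentile interval, the centre is $\sqrt2\,b_n$. By Markov's inequality, all the numbers $v^\top y^m$ have the same strict sign, except with negligible probability. ∎

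**Proof of Remark 4.** Coordinates $i<d$ of (5) are not projected, so
$$(G\,\mathbb Ex_{k-1})_i=-\alpha_k^{-1}\,\mathbb E(x_k-x_{k-1})_i.$$
Summation by parts and Lemma 4 give $(Gb_n)_i=O(n^{(\gamma-1)/2})$. Hence $b_n=c_nG^{-1}e_d+o(1)$ for scalars $c_n$. By (6) with $v=e_d$, we have $c_n\asymp n^{(1-\gamma)/2}$. ∎

**Proof of Theorem 5.** On the half-line, (14) shows that $\sqrt n\,y^m$ is within $O(1)$ of $(1-\lambda(\kappa-1))b_n$. Since $b_n\to\infty$, the coverage tends to zero unless $\lambda=1/(\kappa-1)$.

Take this value of $\lambda$. On the line, $T_n$ is linear. By Theorem 2, the variables $\sqrt{n/\Sigma_n}\,y^m$ converge jointly to
$$\sqrt a\,X_0+\sqrt b\,X_m,\qquad a=1+\lambda^2(r-1),\qquad b=\lambda^2(\kappa^2-r), \tag{15}$$
where the $X_m$ are independent standard normal variables. The limiting coverage is $\mathbb E\psi\big(\Phi(\sqrt{a/b}\,X_0)\big)$, with $\Phi$ the standard normal distribution function and
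$$\psi(s)=\mathbb P\big(j\le\operatorname{Bin}(M,s)\le M-j\big).$$
The function $\psi$ is symmetric about $1/2$, and for $1/2<s<1$,
$$\psi'(s)=M\binom{M-1}{j-1}\big[s^{j-1}(1-s)^{M-j}-s^{M-j}(1-s)^{j-1}\big]<0.$$
So the limiting coverage is strictly decreasing in $a/b$. It equals $p_0$ when $a=b$. With $\lambda=1/(\kappa-1)$, the equation $a=b$ reduces to $r=\kappa$, and then $a=b=\kappa/(\kappa-1)$. ∎

## E Technical bounds

For $b=\nabla f$ or $b=G$, and $k\ge i_0$, strong monotonicity and (4) give
$$\|x-y-\alpha_k(b(x)-b(y))\|^2\le(1-\alpha_k\mu)\|x-y\|^2. \tag{16}$$
Projections are nonexpansive. Hence one step of either projected recursion contracts distances by the factor $1-\alpha_k\mu/2$ when the inputs agree.

**Lemma 4.** *For $p\ge2$, $k\ge1$ and i.i.d. centred Gaussian input $Z$,*
$$\|\theta_k^m\|_p+\|x_k(Z)\|_p\le C\sqrt{\alpha_k}.$$

*Proof.* If $\mathbb E[Y\mid X]=0$, then
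$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.$$
Indeed, $t\mapsto\|X+tY\|_p^2$ has zero derivative at $0$ and second derivative at most $2(p-1)\|Y\|_p^2$.

Since $0=\Pi_{\mathsf K}(-\alpha_kg)$,
$$\|\theta_k^m\|\le\big\|\theta_{k-1}^m-\alpha_k(\nabla f(\theta_{k-1}^m)-g)-\alpha_kY_k\big\|,$$
where $Y_k=w_k^mF(\theta_{k-1}^m,\xi_k)-\nabla f(\theta_{k-1}^m)$. This is a martingale difference with $\|Y_k\|_p\le C(1+\|\theta_{k-1}^m\|_p)$. The numbers $a_k=\|\theta_k^m\|_p^2$ are therefore finite, and for $k\ge i_0$,
$$a_k\le(1-\alpha_k\mu+C\alpha_k^2)a_{k-1}+C\alpha_k^2.$$
Since $\alpha_{k-1}/\alpha_k=1+o(\alpha_k)$, induction gives $a_k\le C\alpha_k$. The argument for $x_k$ is the same, with $(\mathsf C,G,0)$ in place of $(\mathsf K,\nabla f,g)$. ∎

**Lemma 5.** *For any inputs $z,z'$,*
$$\max_{k\le n}\|x_k(z)-x_k(z')\|\le\frac2\mu\max_{k\le n}\|z_k-z_k'\|,$$
$$\sum_{k\le n}\|x_k(z)-x_k(z')\|^2\le\frac8{\mu^2}\sum_{k\le n}\|z_k-z_k'\|^2.$$
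*Consequently, for independent Gaussian inputs with bounded covariances and any index set $J$, the centred sum of $x_k$ over $J$ is sub-Gaussian with variance proxy $C|J|$. In particular, $\|T_n(Z)-b_n\|_p\le C$.*

*Proof.* By (16),
$$\|x_k(z)-x_k(z')\|\le\sum_{i_0<l\le k}a_{kl}\|z_l-z_l'\|,\qquad a_{kl}=\alpha_l\prod_{s=l+1}^k\Big(1-\frac{\alpha_s\mu}2\Big).$$
The row sums telescope and are at most $2/\mu$, which gives the first bound. By (4),
$$\frac{\alpha_{s-1}}{\alpha_s}\Big(1-\frac{\alpha_s\mu}2\Big)\le1-\frac{\alpha_{s-1}\mu}4,\qquad\text{so}\qquad a_{kl}\le\alpha_k\prod_{s=l}^{k-1}\Big(1-\frac{\alpha_s\mu}4\Big).$$
The column sums are thus at most $4/\mu$, and Schur's test gives the second bound. By Cauchy–Schwarz, $\sum_{k\in J}x_k$ is $C\sqrt{|J|}$-Lipschitz in the input. Gaussian concentration proves the remaining claims. ∎
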